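# Which Gaussian processes are limits of convolutional neural networks with correlated weights?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We fix a non-affine Lipschitz activation and determine the closure of the set of infinite-width kernels of convolutional neural networks with patch-wise correlated weights. Three layers reach the whole closure. On a compact set of images, it contains every continuous covariance kernel exactly when no two images differ by an orthogonal change of colours. In particular, every centred Gaussian process with a continuous kernel on greyscale images with intensities in $[0,1]$ is a limit of convolutional network priors. For ReLU, tanh and other common activations, this already holds with $3\times3$ filters, stride one and feature maps of fixed size. For ReLU, the depth needed to approximate all covariance matrices on $k$ non-proportional greyscale images is of order exactly $k^2$, with no dependence on the accuracy.

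**Key Words:** Random convolutional neural network, correlated weights, neural network Gaussian process, prior specification, positive definite kernel, wide limit.

## Introduction

A neural network with random parameters defines a prior on functions, and for a wide network this prior is close to a Gaussian process (Neal, 1996). For convolutional neural networks (CNNs), the width is the number of channels (Garriga-Alonso, Rasmussen, and Aitchison, 2019; Novak et al., 2019). The limit is called the neural network Gaussian process (NNGP).

Garriga-Alonso and van der Wilk (2021) gave the weights inside each filter of layer $\ell$ a covariance matrix $\Sigma^{(\ell)}$, and used it to interpolate between independent weights and mean pooling. Building on Basteri and Trevisan (2024), Alesma (2026) bounded the Wasserstein distance between such a network and its NNGP for arbitrary $\Sigma^{(\ell)}$. Rates for other architectures are given by Trevisan (2023), Favaro et al. (2025) and Agazzi, Mosig García, and Trevisan (2026).

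These results start from a network and arrive at a process. We ask the converse question: which processes can be obtained by choosing the matrices $\Sigma^{(\ell)}$? The freedom looks small. The activation is fixed, the filters of a layer are centred and i.i.d., and the layers are independent. However wide it is, a layer with $3\times3$ filters is described by only 46 numbers.

The closest earlier results use other kinds of freedom. Daniely, Frostig, and Singer (2016) and Simon, Anand, and DeWeese (2022) adapt the activation of a fully connected network to the target. They obtain the dot-product kernels on the sphere described by Schoenberg (1942). Matsubara, Oates, and Briol (2021) approximate general regular Gaussian processes by letting the law of each layer depend on the realised weights of the previous one, and remark that this dependence seems essential.

In this paper we show that a CNN needs neither device. Theorem 2.1 identifies all attainable kernels. On greyscale images the only restriction is the symmetry $X\mapsto-X$. On colour images there is a further restriction that symmetry does not explain: a red and a green copy of one picture can never be negatively correlated. Theorem 2.2 proves universality for a standard architecture of fixed spatial size, and Theorem 2.3 finds the order of the depth it needs.

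Several ideas come from deterministic approximation theory. We extract monomials by finite differences as in Leshno et al. (1993). We use a few units as registers, kept in a linear regime of the activation, as in Hanin and Sellke (2017) and Kidger and Lyons (2020). Universality of deterministic CNNs is also known (Zhou, 2020; Hwang and Kang, 2022), but those results choose the individual weights, which here are random.

Section 1 fixes the notation, and Section 2 contains the results and their proofs.

## 1 Notation and preliminaries

The notation for networks follows Alesma (2026) and Garriga-Alonso and van der Wilk (2021). We write $[\![n]\!]=\{1,\dots,n\}$, and $[\![\boldsymbol F]\!]=[\![F_1]\!]\times\dots\times[\![F_D]\!]$ for $\boldsymbol F\in\mathbb N^D$.

### 1.1 Processes and kernels

An image has $C^{(0)}$ colour channels and pixel grid $[\![\boldsymbol F^{(0)}]\!]$, with $F$ pixels in total. We view it as a $C^{(0)}\times F$ matrix $X$ with columns $X_q$. Throughout, $\mathcal D$ is a nonempty compact set of images, and the activation $\phi$ is Lipschitz and not affine. We set $\phi'=0$ where the derivative does not exist. The letters $e,e',e_i$ denote standard normal variables that do not depend on the image, and $\kappa=\|\phi'(e)\|_{L^2}>0$.

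For a finite set $I$, a *process* is a continuous map $H$ from $\mathcal D$ to the square-integrable random vectors in $\mathbb R^I$. Its norm is $\|H\|_{\mathcal D}=\sup_X\|H(X)\|_{L^2}$, and its *kernel* is the uncentred second moment $\mathbb E[H(X)[r]\,H(X')[r']]$. Thus kernels are continuous and positive semidefinite. Limits of kernels are always uniform. Convergence in $\|\cdot\|_{\mathcal D}$ implies convergence of kernels.

Gaussian processes are always centred. We identify them with their kernels, also when speaking of convergence. We write $\mathsf G(H)$ for the Gaussian process with the same kernel as $H$, so that $\mathsf G(AH)=A\,\mathsf G(H)$ for every matrix $A$. The map $G\mapsto\mathsf G(\phi(G))$ is continuous on Gaussian processes, because $\mathbb E[\phi(g)\phi(g')]$ is a continuous function of the covariance of a Gaussian pair $(g,g')$.

Expanding a scalar process in an orthonormal basis and applying Dini's theorem on the diagonal shows that every scalar kernel is a limit of kernels

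$$\sum_{i=1}^n h_i(X)h_i(X'),\qquad h_i\in C(\mathcal D).\tag{1}$$

**Lemma 1.1.** Let $v,y$ be scalar Gaussian processes on one probability space, with $\inf_X\mathbb E[v(X)^2]>0$. Then $\eta^{-1}(\phi(v+\eta y)-\phi(v))\to\phi'(v)y$ in $\|\cdot\|_{\mathcal D}$ as $\eta\downarrow0$.

*Proof.* Put $\omega(t,\delta)=\sup_{0<|h|\le\delta}|h^{-1}(\phi(t+h)-\phi(t))-\phi'(t)|$. This is at most $2\operatorname{Lip}(\phi)$ and tends to zero with $\delta$ for almost every $t$. The error is bounded by

$$|y|\,\omega(v,\sqrt\eta)+2\operatorname{Lip}(\phi)\,|y|\,\mathbf 1_{\{|y|>\eta^{-1/2}\}}.$$

The variances of $y(X)$ are bounded, and the densities of $v(X)$ have a common integrable majorant. The claim follows from the Cauchy–Schwarz inequality and dominated convergence. □

### 1.2 Convolutional networks and their NNGP

Layer $\ell$ has $C^{(\ell)}$ channels on a grid $[\![\boldsymbol F^{(\ell)}]\!]$. The convolution applied to it has patch dimensions $\boldsymbol P^{(\ell)}\le\boldsymbol F^{(\ell)}$ and its own strides $s_d$, dilations $h_d$ and paddings $\pi_d$. The patch function is

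$$\tilde q_d(p_d)=s_d(q_d-1)+h_d(p_d-1)-\pi_d+1,$$

and the next grid consists of those $q\in\mathbb N^D$ whose patch fits in the padded input. Let $A^{(0)}=X$ and $A^{(\ell)}=\phi(Z^{(\ell)})$, both extended by zero outside their grids. For $0\le\ell<L$,

$$Z^{(\ell+1)}[i,q]=b^{(\ell)}[i]+\sum_{j,p}W^{(\ell)}[i,j,p]\,A^{(\ell)}[j,\tilde q(p)].$$

The filters $W^{(\ell)}[i,j,:]\sim\mathcal N(0,\Sigma^{(\ell)}/C^{(\ell)})$ and the biases $b^{(\ell)}[i]\sim\mathcal N(0,c_b^{(\ell)})$ are all independent.

One channel of the NNGP is the Gaussian process $G^{(\ell)}$ whose kernel is given by

$$K^{(\ell+1)}[(q,X),(q',X')]=c_b^{(\ell)}+\sum_{p,p'}\Sigma^{(\ell)}[p,p']\,V^{(\ell)}[(\tilde q(p),X),(\tilde q'(p'),X')].\tag{2}$$

Here $V^{(0)}[(r,X),(r',X')]=\langle X_r,X'_{r'}\rangle/C^{(0)}$, and $V^{(\ell)}$ is the kernel of $\phi(G^{(\ell)})$ for $\ell\ge1$. Both vanish outside the grid. The *output kernel* is the kernel of $G^{(L)}$ at the position $(1,\dots,1)$.

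We allow $c_b^{(\ell)}=0$ and singular $\Sigma^{(\ell)}$. Since (2) is continuous in these parameters, excluding them would not change the set of limits.

### 1.3 Colour symmetry

Two images satisfy $X^{\mathsf T}X=X'^{\mathsf T}X'$ exactly when $X'=RX$ for some $R\in O(C^{(0)})$. A continuous function on $\mathcal D$ is *colour-blind* if it agrees on all such pairs. By the Stone–Weierstrass theorem, it is then a uniform limit of polynomials in $X^{\mathsf T}X$.

We call $\mathcal D$ *separated* if $X\mapsto X^{\mathsf T}X$ is injective on it. Examples are the set $[0,1]^F$ of greyscale images and almost every finite set of colour images.

**Definition 1.1.** The class $\mathcal K(\mathcal D)$ consists of all limits of finite sums of kernels

$$\big\langle X^{\otimes m}a(X),\,X'^{\otimes m}a(X')\big\rangle,\tag{3}$$

where $m\ge0$ and $a:\mathcal D\to(\mathbb R^F)^{\otimes m}$ is colour-blind. For $m=0$, (3) means $a(X)a(X')$.

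### 1.4 Plain networks and programs

**Definition 1.2.** Let $D\ge2$ and $F^{(0)}_d\ge3$ for all $d$. A network is *plain* if all patches have dimensions $(3,\dots,3)$, all strides and dilations equal one, and the padding is two in the first convolution and one in all others.

Every layer of a plain network lives on the same grid $\Lambda=\prod_d[\![F_d^{(0)}+2]\!]$, which is the image with a frame of one pixel. We put $N=|\Lambda|$. We write $\delta_q$ for the basis vectors of $\mathbb R^\Lambda$ and $\mathbf 1$ for their sum. Inequalities between vectors are entrywise.

For $p\in\{-1,0,1\}^D$, define the shift $(S_pz)[q]=z[q+p]$, with $z=0$ outside $\Lambda$. A *stencil matrix* is a combination $T=\sum_pa[p]S_p$. By (2), the choice $\Sigma^{(\ell)}=aa^{\mathsf T}$, $c_b^{(\ell)}=0$ for $\ell\ge1$ gives

$$G^{(\ell+1)}=\mathsf G\big(T\phi(G^{(\ell)})\big).\tag{4}$$

Rank-one covariances correspond to the weighted pooling of van der Wilk, Rasmussen, and Hensman (2017).

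For plain networks we assume that

$$\phi(0)=0,\text{ and the one-sided derivatives }\alpha_\pm\text{ of }\phi\text{ at }0\text{ exist and are not both zero.}\tag{5}$$

This covers ReLU, leaky ReLU, ELU, GELU, SiLU, tanh and erf.

**Definition 1.3.** Let $u$ be a standard normal vector in $\mathbb R^{C^{(0)}}$ and $x=(\langle u,X_q\rangle)_q$. A *program* of length $t$ starts from the Gaussian process $x$ and applies $t$ instructions, never holding more than $F+10$ components. Each instruction replaces the current process $y$ by one of the following:

1. $By$, for any deterministic matrix $B$;
2. $(y,e)$, with $e$ independent of $y$;
3. $\mathsf G(\phi(y))$.

## 2 Proof of the main theorems

The proofs rest on three lemmas, which are proved in Sections 2.1–2.3. Let $u_1,u_2,\dots$ be standard normal vectors in $\mathbb R^{C^{(0)}}$, such that $u_1,u_2,\dots,e_1,e_2,\dots$ are independent. Let $\mathcal E$ be the linear span of the processes $\langle u_i,X_q\rangle$ and $e_i$.

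**Lemma 2.1.** Every $K\in\mathcal K(\mathcal D)$ is a limit of kernels of processes $\sum_{j=1}^nc_j\phi(\xi_j)$ with $c_j\in\mathbb R$ and $\xi_j\in\mathcal E$.

**Lemma 2.2.** There is an integer $m_*$, depending only on $\Lambda$, with the following property. Every $A\in\mathbb R^{\Lambda\times\Lambda}$ with $\det A>0$ and $A\mathbf 1=\mathbf 1$ is a product $T_m\cdots T_1$ of $m\le m_*$ stencil matrices such that $T_j\cdots T_1\mathbf 1>0$ for all $j$.

**Remark 2.1.** Ye and Lim (2016) factor arbitrary complex matrices into Toeplitz matrices of full bandwidth. Our factors are real and only couple neighbouring pixels. The positivity condition lets a large bias keep a ReLU network linear along the whole product.

**Lemma 2.3.** Assume (5). The kernel of the first component of the result of a program of length $t$ is a limit of output kernels of plain networks that have at most $(2m_*+2)(t+1)$ layers and covariances $\Sigma^{(\ell)}$ of rank at most one.

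We can now state the main results.

**Theorem 2.1.** Let $\phi$ be Lipschitz and not affine. For a scalar kernel $K$ on $\mathcal D$, the following are equivalent.

- (a) $K$ is a limit of output kernels of CNNs with activation $\phi$ and patch-wise correlated weights, of any depths and architectures.
- (b) $K\in\mathcal K(\mathcal D)$.
- (c) $K$ is a limit of output kernels of such CNNs with $L=3$.

**Corollary 2.1.**

1. Every kernel on $\mathcal D$ is such a limit if and only if $\mathcal D$ is separated.
2. Let $\mathcal D$ be invariant under $O(C^{(0)})$. Suppose that $C^{(0)}=1$, or that every image in $\mathcal D$ has rank $C^{(0)}$. Then the limits are exactly the kernels satisfying $K(RX,RX')=K(X,X')$ for all $R\in O(C^{(0)})$.

**Remark 2.2.** The rank condition cannot be dropped. Let $C^{(0)}\ge2$, fix a nonzero picture $z\in\mathbb R^F$, and let $\mathcal D=\{vz^{\mathsf T}:\|v\|=1\}$ consist of its monochrome copies. On this set, (3) equals $c\langle v,v'\rangle^m$ with $c\ge0$. Hence every attainable kernel is nonnegative when $v\perp v'$. The invariant kernel $\langle v,v'\rangle^2-1/C^{(0)}$, whose feature map is $vv^{\mathsf T}-\mathrm{Id}/C^{(0)}$, is therefore not attainable.

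**Remark 2.3.** For ReLU, two layers are not enough. If $L=2$, conditioning on the first bias $b$ gives $K(X,X)=c_b^{(1)}+\mathbb E[\Theta(b)]$ for a function $\Theta\ge0$. By homogeneity, $K(2X,2X)=c_b^{(1)}+4\,\mathbb E[\Theta(b/2)]$. The law of $b/2$ is at most twice that of $b$, so $K(2X,2X)\le8K(X,X)$. Three layers can violate this inequality, since $\{X,2X\}$ is separated for $X\ne0$.

The filters used in Theorem 2.1(c) grow as the error decreases. The next theorem keeps the geometry fixed.

**Theorem 2.2.** Let $\phi$ be Lipschitz, not affine and satisfy (5), and let $\mathcal D$ be separated. Then every kernel on $\mathcal D$ is a limit of output kernels of plain networks whose covariances $\Sigma^{(\ell)}$ have rank at most one.

**Theorem 2.3.** Let $\phi$ be the ReLU and $C^{(0)}=1$. Let $\mathcal X$ consist of $k$ nonzero images, no two of them proportional. Let $L(\mathcal X)$ be the least $L$ for which the output kernels on $\mathcal X$ of plain networks with at most $L$ layers are dense in the positive semidefinite $k\times k$ matrices. Then

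$$\frac{k(k+1)}{9^D+3^D+2}\le L(\mathcal X)\le(2m_*+2)(3k^2+4).$$

**Corollary 2.2 (Finitely many channels).** Under the assumptions of Theorem 2.2, let $G$ be any scalar Gaussian process on $\mathcal D$, let $\mathcal X\subset\mathcal D$ be finite, and let $\varepsilon>0$. There are a depth $L$, parameters $(\Sigma^{(\ell)},c_b^{(\ell)})$ and a constant $c$ such that, for all hidden channel numbers, the plain network with $C^{(L)}=1$ satisfies

$$\mathcal W_2\big(Z^{\mathrm{out}}(\mathcal X),G(\mathcal X)\big)\le\varepsilon+c\sum_{\ell=1}^{L-1}\frac1{\sqrt{C^{(\ell)}}}.$$

Here $Z^{\mathrm{out}}$ is $Z^{(L)}$ at position $(1,\dots,1)$, and $\mathcal W_2$ is the quadratic Wasserstein distance.

**Remark 2.4.** Theorem 2.2 has a consequence for empirical Bayes. Consider regression on a finite separated set with labels $y$ and Gaussian noise of fixed positive variance. The supremum of the marginal likelihood over the NNGPs of plain networks equals its supremum over all covariance matrices. It therefore depends on the data only through $k$ and $\|y\|$, and is unchanged when the labels are shuffled.

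*Proof of Theorem 2.1.* Clearly (c) implies (a).

**(a) implies (b).** For a finite set $I$, let $\mathcal K_I$ be the closure of the finite sums of kernels $\langle X^{\otimes m}a_r(X),X'^{\otimes m}a_{r'}(X')\rangle$, where $r,r'\in I$ and each $a_r$ is colour-blind. These classes are stable under sums, entrywise products and linear maps acting on the index $r$. The diagonal entries of their elements are colour-blind.

The kernel $V^{(0)}$ is of this form with $m=1$. Writing $\Sigma^{(\ell)}$ as a sum of matrices $aa^{\mathsf T}$ in (2), we see that $K^{(\ell+1)}$ belongs to its class whenever $V^{(\ell)}$ does.

It remains to pass from $K^{(\ell)}$ to $V^{(\ell)}$. By continuity we may assume that all bias variances are positive. Then $\sigma_r(X)=\|G^{(\ell)}(X)[r]\|_{L^2}$ is positive and colour-blind. Let $\hat\phi_j(\sigma)$ be the coefficients of $\phi(\sigma\,\cdot)$ in the orthonormal Hermite basis. They are continuous in $\sigma$, and Mehler's formula gives

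$$V^{(\ell)}[(r,X),(r',X')]=\sum_{j\ge0}\frac{\hat\phi_j(\sigma_r(X))}{\sigma_r(X)^j}\,\frac{\hat\phi_j(\sigma_{r'}(X'))}{\sigma_{r'}(X')^j}\,K^{(\ell)}[(r,X),(r',X')]^j.$$

Each term belongs to the class. The series converges uniformly, by the Cauchy–Schwarz inequality and Dini's theorem applied to $\sum_j\hat\phi_j(\sigma)^2=\mathbb E[\phi(\sigma e)^2]$. Induction on $\ell$ gives (b).

**(b) implies (c).** By Lemma 2.1, it suffices to approximate the kernel of $\sum_{j=1}^nc_j\phi(\xi_j)$. Write

$$\xi_j=\beta_j+\sum_{i,q}a_{j,i,q}\langle u_i,X_q\rangle,$$

where $\beta_j$ is a linear combination of the $e_i$. Put $f=F_1^{(0)}$. We cut grids and filters along the first coordinate into *blocks* having the shape of the image. All dilations are one, and there is no padding in the other coordinates.

The first convolution has a one-pixel patch, stride one, padding $nf$, $\Sigma^{(0)}=\eta^2C^{(0)}$ and $c_b^{(0)}=1$. Its output has $2n+1$ blocks, with the image in block $n+1$. Hence $\phi(G^{(1)})$ equals $\phi(e)+\eta y_q^\eta$ on that block and $\phi(e)$ on the others, where

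$$y_q^\eta=\eta^{-1}\big(\phi(e+\eta\langle u,X_q\rangle)-\phi(e)\big)\longrightarrow\phi'(e)\langle u,X_q\rangle$$

by Lemma 1.1. Here $e$ and $u$ are independent.

The second convolution has a filter of $2n$ blocks, stride $f$, padding $nf$ and no bias. It has $2n+2$ output positions. Let $j\in[\![n]\!]$. At position $2n+2-j$, filter block $i$ lies over input block $n+1+i-j$. Thus block $j$ lies over the image, and precisely the blocks $1,\dots,n+j$ lie inside the grid.

We take $\Sigma^{(1)}$ to be the covariance of the following Gaussian filter $w$, independent of $(e,u)$. Let $\zeta_i$ be i.i.d. standard normal variables, independent of the $\beta_j$. On block $j\le n$, put

$$w[j,q]=(\kappa\eta)^{-1}\sum_ia_{j,i,q}\zeta_i.$$

Then, for $j=1,\dots,n$ in turn, choose one entry of block $n+j$ so that the entries of blocks $1,\dots,n+j$ sum to $\beta_j/\|\phi(e)\|_{L^2}$. All remaining entries are zero.

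By (2), at the positions $2n+2-j$ the process $G^{(2)}$ has the same kernel as

$$\frac{\phi(e)}{\|\phi(e)\|_{L^2}}\,\beta_j+\frac1\kappa\sum_{i,q}a_{j,i,q}\,\zeta_i\,y_q^\eta,\qquad j\in[\![n]\!].$$

As $\eta\downarrow0$, this kernel tends to

$$\mathbb E[\beta_j\beta_{j'}]+\sum_{i,q,q'}a_{j,i,q}\,a_{j',i,q'}\langle X_q,X'_{q'}\rangle=\mathbb E[\xi_j(X)\xi_{j'}(X')].$$

The third convolution has a patch covering its whole input, no padding and no bias. We take $\Sigma^{(2)}=cc^{\mathsf T}$, where $c$ has entry $c_j$ at position $2n+2-j$ and is zero elsewhere. The output kernel then tends to the kernel of $\sum_jc_j\phi(\xi_j)$. □

*Proof of Corollary 2.1.* **Part 1.** If $\mathcal D$ is separated, every continuous function is colour-blind, so the kernels (1) belong to $\mathcal K(\mathcal D)$. Otherwise there are $X\ne X'$ such that $K(X,X)=K(X',X')$ for all $K\in\mathcal K(\mathcal D)$.

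**Part 2.** The kernels (3) are invariant. Conversely, approximate an invariant kernel by (1) with polynomial $h_i$, and average over the Haar measure. It suffices to treat $\int p(RX)p(RX')\,dR$ for a polynomial $p$.

If $C^{(0)}=1$, this equals $p_0(X)p_0(X')+p_1(X)p_1(X')$, where $p_0$ and $p_1$ are the even and odd parts of $p$. Even functions are colour-blind, and $p_1(X)=Xa(X)$ for an even polynomial map $a$. Both terms are therefore of the form (3).

In the full-rank case, write $p(X)=\langle\tau,\Xi(X)\rangle$ with $\Xi(X)=(X^{\otimes m})_{m\le\deg p}$. Then $\Xi(RX)=\rho(R)\Xi(X)$, where $\rho$ is a direct sum of copies of the representations $R^{\otimes m}$. The matrix $B=\int\rho(R)^{\mathsf T}\tau\tau^{\mathsf T}\rho(R)\,dR$ is positive semidefinite and commutes with $\rho$. Our kernel has the feature map $\sqrt B\,\Xi$, so it is a sum of kernels $\langle h(X),h(X')\rangle$ with $h$ continuous and $h(RX)=R^{\otimes m}h(X)$. The function

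$$a(X)=\big(X^{\mathsf T}(XX^{\mathsf T})^{-1}\big)^{\otimes m}h(X)$$

is colour-blind and satisfies $X^{\otimes m}a(X)=h(X)$. □

*Proof of Theorem 2.2.* Let $\mathcal A$ be the closure of the set of results of programs. By continuity, it is stable under the three instructions. Call a Gaussian process $w=(w_1,w_2,w_3,w_4)$ *storable* if $(x,w)\in\mathcal A$ when $w$ is taken independent of $x$.

The storable processes form a closed set containing zero. This set is stable under linear maps and under replacing a component by an independent standard normal variable. By Lemma 2.3, it suffices to show that each kernel (1) is the kernel of a component of a storable process.

**Part 1: a separating family of functions.** For $\lambda\in\{0,1\}$, $t>0$ and independent $e,e'$, set

$$\gamma_\lambda(t)=\kappa^{-2}\,\mathbb E\big[\phi'(e)\,\phi'(\lambda e+\sqrt t\,e')\big].$$

Both functions are continuous, since $\phi'$ is bounded and $\mathcal N(\mu,t)$ depends continuously on $t$ in total variation. We have $\gamma_1(t)\to1$ as $t\downarrow0$. Since $\phi$ is not affine, $\gamma_0(1)=\kappa^{-2}(\mathbb E[\phi'(e)])^2<1$. Finally, $\gamma_1(t)-\gamma_0(t)\to0$ as $t\to\infty$, because the total variation distance between $\mathcal N(\mu,t)$ and $\mathcal N(0,t)$ tends to zero.

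The two functions therefore cannot both be constant. Fix $\lambda$ such that $\gamma=\gamma_\lambda$ is not constant, and consider

$$f(X)=\gamma\big(t+\|Xa\|^2\big),\qquad t>0,\ a\in\mathbb R^F.\tag{6}$$

These functions separate the points of $\mathcal D$. Indeed, for $X\ne X'$ there is an $a$ for which $\mu=\|Xa\|^2$ and $\mu'=\|X'a\|^2$ differ. If no function (6) separated $X$ and $X'$, rescaling $a$ would give $\gamma(t+\tau\mu)=\gamma(t+\tau\mu')$ for all $t,\tau>0$. Then, for each $s>0$, we would have $\gamma(s+h)=\gamma(s)$ for all small $h>0$. By continuity, $\gamma$ would be constant.

**Part 2: multiplication by $f$.** We claim that if $w$ is storable and $f$ is as in (6), then

$$(w_1+fw_2,\,w_2,\,w_3,\,w_4)\ \text{ is storable.}\tag{7}$$

Append independent $e,e'$ to $(x,w)$, and let $v=\lambda e+\sqrt t\,e'+\sum_qa_qx_q$. Form the $F+7$ components

$$e+\eta x_q,\qquad e+\eta w_i,\qquad e,\qquad v+\eta w_2,\qquad v.$$

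Apply the third instruction, take difference quotients and let $\eta\downarrow0$. By Lemma 1.1, for every $J\in\mathbb N$ the set $\mathcal A$ contains

$$\kappa^{-1}\,\mathsf G\Big(\phi'(e)x,\ \phi'(e)w_1+J^{-1}\phi'(v)w_2,\ \phi'(e)w_2,\ \phi'(e)w_3,\ \phi'(e)w_4\Big).\tag{8}$$

The variable $v(X)-\lambda e$ is independent of $e$ and has variance $t+\|Xa\|^2$. Hence

$$\phi'(v(X))=f(X)\phi'(e)+\kappa\,\nu(X),\qquad\mathbb E[\nu(X)\phi'(e)]=0,$$

where $\nu$ is a bounded function of $(e,e',x)$.

For all $X,X'$, the variable $\nu(X)w_2(X)$ is orthogonal to $\phi'(e)x_q(X')$, because $w_2$ is centred and independent of $(e,e',x)$. It is also orthogonal to $\phi'(e)w_i(X')$, because $\mathbb E[\nu(X)\phi'(e)]=0$. Therefore (8) is the Gaussian process

$$\big(x,\ w_1+J^{-1}fw_2+J^{-1}\zeta,\ w_2,\ w_3,\ w_4\big),$$

where $\zeta=\mathsf G(\nu w_2)$ is independent of $(x,w)$.

The last four components are again independent of $x$, so we can repeat the step. After $J$ steps, $w_1$ has become $w_1+fw_2+J^{-1}(\zeta_1+\dots+\zeta_J)$, with independent copies $\zeta_i$ of $\zeta$. The last term has norm $J^{-1/2}\|\zeta\|_{\mathcal D}$. Letting $J\to\infty$ proves (7).

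**Conclusion.** Suppose that $(0,g,g,o)$ is storable, and let $f_1,\dots,f_j$ be of the form (6). Alternating (7) with linear maps gives $(0,f_1\cdots f_jg,g,o)$, and then $(0,g,g,o+cf_1\cdots f_jg)$ for any $c\in\mathbb R$. By repetition, Part 1 and the Stone–Weierstrass theorem, $(0,g,g,o+hg)$ is storable for every $h\in C(\mathcal D)$.

Start from $o=0$ and do this for $h_1,\dots,h_n$, each time taking a new independent standard normal variable $g_i$ for $g$. The last component becomes $\sum_ih_ig_i$, whose kernel is (1). □

*Proof of Theorem 2.3.* **Upper bound.** We work on $\mathcal D=\mathcal X$. Choose a linear form $\psi_0$ that vanishes on no image. The points $X/\psi_0(X)$ are distinct, so there is a linear form $\psi_1$ for which the ratios $\psi_1(X)/\psi_0(X)$ are distinct. Adding a multiple of $\psi_0$ to $\psi_1$ makes these ratios positive. Put $f_i=|\psi_i|$.

Second differences of $|s-\tau|$ in $\tau$ are hat functions of $s$. Hence the functions $|f_1-\tau f_0|$, $\tau\in\mathbb R$, span $\mathbb R^{\mathcal X}$, and we can fix $k$ of them that form a basis.

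We have $|s|=\phi(s)+\phi(-s)$ and $s=\phi(s)-\phi(-s)$. Since $x=uX$ with $u$ scalar, three instructions lead from $x$ to $\mathsf G(|\psi_0u|,|\psi_1u|,0,0)=(f_0g,f_1g,0,0)$, with $g$ standard normal.

Now consider a Gaussian state $(f_0g,f_1g,rg,o)$ with $r\in\mathbb R^{\mathcal X}$. Choose $M$ with $Mf_0+r\ge0$. Apply $\phi$ to the five components

$$f_0g,\qquad f_1g,\qquad(Mf_0+r)g,\qquad(f_1-\tau f_0)g,\qquad o$$

and to their negatives. For any $c\in\mathbb R$, linear combinations of the results give

$$\mathsf G\big(f_0|g|,\ f_1|g|,\ r'|g|,\ o\big),\qquad r'=r+c\,|f_1-\tau f_0|.$$

By symmetry, $\mathbb E[|g|\,o]=0$. The new state is therefore $(f_0g',f_1g',r'g',o)$, with $g'$ standard normal and independent of $o$. This step uses three instructions.

In $k$ steps we can pass from $r=0$ to any $r=h$. Within the last linear instruction, we add the third component to the fourth and reset the third to zero. This adds $hh^{\mathsf T}$ to the kernel of $o$. Every positive semidefinite matrix is a sum of $k$ such terms, so a program of length $3k^2+3$ produces it exactly. Lemma 2.3 gives the upper bound.

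**Lower bound.** Each layer has $(9^D+3^D+2)/2$ real parameters. For a Gaussian pair with standard deviations $\sigma,\sigma'$ and correlation $\cos\theta$, $\theta\in[0,\pi]$, Cho and Saul (2009) give

$$\mathbb E[\phi(g)\phi(g')]=\frac{\sigma\sigma'}{2\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big).$$

Thus the map from the parameters to the output kernel on $\mathcal X$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. In such a structure, taking definable images, finite unions or closures does not increase dimension (van den Dries and Miller, 1996). The positive semidefinite cone has dimension $k(k+1)/2$, so density forces $L(9^D+3^D+2)\ge k(k+1)$. □

*Proof of Corollary 2.2.* Centred Gaussian vectors with covariances $K,K'$ satisfy $\mathcal W_2\le\|\sqrt K-\sqrt{K'}\|$ in the Frobenius norm. Theorem 2.2 therefore gives a plain network whose NNGP output on $\mathcal X$ is at distance less than $\varepsilon$ from $G(\mathcal X)$. This remains true after a small perturbation making every $c_b^{(\ell)}$ positive and every $\Sigma^{(\ell)}$ positive definite. Then the bias-free kernels $K^{(\ell+1)}-c_b^{(\ell)}$, $1\le\ell<L$, have positive diagonal entries.

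When these kernels are nonzero on $\mathcal X$, Theorem 2.1 of Alesma (2026) bounds the $\mathcal W_2$ distance between $Z^{(L)}(\mathcal X)$ and its NNGP by $c\sqrt{C^{(L)}}\sum_{\ell=1}^{L-1}(C^{(\ell)})^{-1/2}$, with $c$ independent of the hidden channel numbers. Projecting to one position and using the triangle inequality finishes the proof. □

### 2.1 Proof of Lemma 2.1

Let $\mathcal M$ be the closed linear span of $\{\phi(\xi):\xi\in\mathcal E\}$ in the norm $\|\cdot\|_{\mathcal D}$.

**Part 1: powers.** Put $\psi(t)=\mathbb E[\phi(t+e)]$. Given $\xi\in\mathcal E$, average $\phi(\xi+e_i)$ over $J$ variables $e_i$ that do not occur in $\xi$. The result is within $\operatorname{Lip}(\phi)/\sqrt J$ of $\psi(\xi)$. Hence $\psi(\xi)\in\mathcal M$.

The function $\psi$ is smooth, with bounded derivatives of every positive order. Moreover, $\psi^{(m)}(0)=\mathbb E[\phi(e)\mathrm{He}_m(e)]$, where $\mathrm{He}_m$ is the $m$-th Hermite polynomial. A non-affine Lipschitz function is not a polynomial, so infinitely many of these numbers are nonzero. Fix an infinite set $\mathcal I$ of such positive indices, all of the same parity.

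Taylor's formula gives

$$\Big|\eta^{-m}\sum_{j=0}^m(-1)^{m-j}\binom mj\psi(j\eta t)-\psi^{(m)}(0)\,t^m\Big|\le c_m\,\eta\,|t|^{m+1}.$$

Thus $\xi^m\in\mathcal M$ for $m\in\mathcal I$. By polarisation, $\mathcal M$ contains every product of $m$ elements of $\mathcal E$.

**Part 2: colour-blind coefficients.** The averages

$$\theta_J=\frac1J\sum_{i=1}^Je_i^2,\qquad\Gamma_J=\frac1J\sum_{i=1}^JX^{\mathsf T}u_iu_i^{\mathsf T}X$$

tend to $1$ and $X^{\mathsf T}X$ in every $L^p$, $p<\infty$, uniformly on $\mathcal D$. Let $P$ be a monomial of degree $d$ in the entries of an $F\times F$ matrix. Let $\xi_1,\dots,\xi_j\in\mathcal E$, where $j$ has the parity of $\mathcal I$, and choose $m\in\mathcal I$ with $m\ge j+2d$. By Part 1,

$$P(\Gamma_J)\,\theta_J^{(m-j-2d)/2}\,\xi_1\cdots\xi_j\in\mathcal M.$$

Letting $J\to\infty$ and using Hölder's inequality, we obtain $P(X^{\mathsf T}X)\,\xi_1\cdots\xi_j\in\mathcal M$.

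**Conclusion.** In (3) we may take $a$ to be polynomial in $X^{\mathsf T}X$. Then (3) is the kernel of

$$\zeta\sum_{q_1,\dots,q_m}a(X)[q_1,\dots,q_m]\prod_{i=1}^m\langle u_i,X_{q_i}\rangle,$$

where $\zeta$ is either one variable $e_i$ or a product of two distinct ones. One of these choices has the required parity, and puts the process in $\mathcal M$. For a finite sum of kernels (3), we add the corresponding processes, using disjoint variables $e_i$ in the factors $\zeta$. All cross terms then vanish. □

### 2.2 Proof of Lemma 2.2

Let $\mathcal N$ be the set of shifts $S_p$ with $p\ne0$. They are nilpotent and have operator norm at most one. Part 2 below adapts a standard controllability argument (see Jurdjevic and Sussmann, 1972).

**Part 1: the Lie algebra $\mathfrak L$ generated by $\mathcal N$ is $\mathfrak{sl}_N(\mathbb R)$.** Write $\mathbb R^\Lambda=V_1\otimes V_2$, separating the first coordinate from the others. Let $\mathcal N_i$ be the set of nontrivial shifts of $V_i$, and $\mathfrak g_i$ the Lie algebra it generates.

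The set $\mathcal N_i$ is closed under transposition, and its nonempty products span $\operatorname{End}(V_i)$. Indeed, if $S$ is the shift on a path with $n$ points, the matrices $(S^{\mathsf T})^aS^{n-1}(S^{\mathsf T})^b$, $0\le a,b<n$, are all the matrix units.

We claim that $[\mathfrak g_i,\mathfrak g_i]=\mathfrak g_i$. Let $Z\in\mathfrak g_i$ be orthogonal to all brackets in the Frobenius inner product. Then $\langle[A^{\mathsf T},Z],B\rangle=\langle Z,[A,B]\rangle=0$ for all $A,B\in\mathfrak g_i$. Taking $B=[A^{\mathsf T},Z]$ shows that $Z$ commutes with $\mathcal N_i$. So $Z$ is scalar and traceless, hence zero.

Since $\mathcal N$ contains $\mathcal N_1\otimes\mathrm{Id}$ and $\mathcal N_1\otimes\mathcal N_2$, the linear space $\mathcal B=\{B:\mathfrak g_1\otimes B\subset\mathfrak L\}$ contains $\mathcal N_2$. For $S\in\mathcal N_2$, we have

$$[A\otimes B,A'\otimes B]=[A,A']\otimes B^2,\qquad[\mathrm{Id}\otimes S,A\otimes B]=A\otimes[S,B].$$

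By the first identity and the claim, $\mathcal B$ is closed under squaring, and hence under $B\mapsto SB+BS$. By the second, it is closed under $B\mapsto SB-BS$. It is thus closed under $B\mapsto SB$, which gives $\mathcal B=\operatorname{End}(V_2)$.

Consequently, $\{A:A\otimes\mathfrak{sl}(V_2)\subset\mathfrak L\}$ contains $\mathcal N_1$. As $\mathfrak{sl}(V_2)$ is also spanned by its brackets, the same argument shows that this space is $\operatorname{End}(V_1)$. Hence $\operatorname{End}(V_1)\otimes\mathfrak{sl}(V_2)\subset\mathfrak L$. Exchanging the two factors gives $\mathfrak{sl}(V_1)\otimes\operatorname{End}(V_2)\subset\mathfrak L$. Together these spaces span $\mathfrak{sl}_N(\mathbb R)$.

**Part 2: factorisation near the identity.** Fix $\delta>0$, and let $g$ range over products of exponentials $\exp(sS)$, $S\in\mathcal N$, with $\sum|s|\le\delta$. Differentiating in the parameters $s$ at zero shows that the span of the matrices $gSg^{-1}$ contains all iterated brackets of $\mathcal N$. By Part 1, we can choose among them a basis $g_iS_ig_i^{-1}$ of $\mathfrak{sl}_N(\mathbb R)$. The map

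$$\Psi(t)=\prod_{i=1}^{N^2-1}g_i\exp(t_iS_i)g_i^{-1},\qquad|t_i|\le\delta,$$

takes values in $SL_N(\mathbb R)$, sends $0$ to $\mathrm{Id}$, and has an invertible differential at $0$.

Replace every exponential $\exp(sS)$ in this product by $(\mathrm{Id}+sS/n)^n$, which has determinant one. The resulting maps converge to $\Psi$ in $C^1$. By the inverse function theorem, for one sufficiently large $n$ the image contains a neighbourhood of $\mathrm{Id}$ in $SL_N(\mathbb R)$. All partial products lie within $\exp(3N^2\delta)-1$ of $\mathrm{Id}$ in operator norm.

Scalar matrices are stencil matrices too. We conclude that, for every $\epsilon>0$, all matrices in some neighbourhood of $\mathrm{Id}$ are products of boundedly many stencil matrices, with partial products within $\epsilon$ of $\mathrm{Id}$.

**Part 3: compact sets.** For a vector $\beta>0$, let $\Omega_\beta=\{A:\det A>0,\ A\beta>0\}$. Let $\operatorname{len}_\beta(A)$ be the least length of a stencil factorisation $A=T_m\cdots T_1$ with all $T_j\cdots T_1\beta>0$, or $\infty$ if there is none.

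By Part 2, each point of $\Omega_\beta$ has a neighbourhood $U$ and a constant $c$ such that $\operatorname{len}_\beta(A'')\le\operatorname{len}_\beta(A')+c$ for all $A',A''\in U$. To see this, factor $A''A'^{-1}$ with $\epsilon$ small enough to preserve positivity. The set where $\operatorname{len}_\beta$ is finite is therefore open and closed in $\Omega_\beta$, and it contains $\mathrm{Id}$.

The set $\Omega_\beta$ is connected, being the product of two connected groups: the positive diagonal matrices, and the matrices of positive determinant that fix $\beta$. Hence $\operatorname{len}_\beta$ is finite on $\Omega_\beta$ and bounded on its compact subsets.

**Part 4: a uniform bound.** The adjacency matrix $\Delta$ of the nearest-neighbour graph on $\Lambda$ is a stencil matrix. This graph is connected and bipartite. So the largest and smallest eigenvalues $\lambda_1,\lambda_N$ of $\Delta$ are simple, and $\lambda_1$ has a unit eigenvector $\beta>0$. In an orthonormal eigenbasis ordered by decreasing eigenvalue, consider the group

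$$\mathcal P=\left\{\begin{pmatrix}c&v\\0&A'\end{pmatrix}:c>0,\ \det A'>0\right\}\subset\Omega_\beta.$$

Its elements preserve the ray through $\beta$, so $\operatorname{len}_\beta$ is subadditive on $\mathcal P$.

For $0<t\le1$, the stencil matrices $(\lambda_1+t)\mathrm{Id}-\Delta$ and $\Delta-(\lambda_N-t)\mathrm{Id}$ are diagonal elements of $\mathcal P$. Each has one diagonal entry equal to $t$, and the others stay in a compact subset of $(0,\infty)$. By Part 3, $\operatorname{diag}(t,1,\dots,1)$ and $\operatorname{diag}(1,\dots,1,t)$ have length bounded uniformly in $t$.

Conjugating by the compact group $1\oplus SO(N-1)$, multiplying and rescaling, we obtain a uniform bound for all positive diagonal matrices. The singular value decomposition extends it to all elements of $\mathcal P$ with $v=0$. An element with $c=1$ and $A'=\mathrm{Id}$ is conjugate, by a positive diagonal matrix, to one with $\|v\|\le1$, and Part 3 applies to the latter. Thus $\operatorname{len}_\beta$ is bounded on $\mathcal P$.

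Finally, let $A_0$ be entrywise multiplication by $\beta$. If $A$ is as in the lemma, then $A_0AA_0^{-1}\in\mathcal P$, and so

$$\operatorname{len}_{\mathbf 1}(A)\le\operatorname{len}_{\mathbf 1}(A_0)+\sup_{\mathcal P}\operatorname{len}_\beta+\operatorname{len}_\beta(A_0^{-1})=:m_*.\qquad\square$$

### 2.3 Proof of Lemma 2.3

Let $\mathcal R_L$ be the closure of the set of processes $G^{(\ell)}$, $\ell\le L$, of plain networks with covariances of rank at most one. Changing the parameters of the last layer shows that $\mathcal R_L$ is stable under scaling and under adding an independent term $Me\mathbf 1$. By (4) and continuity, $z\in\mathcal R_L$ implies $\mathsf G(T\phi(z))\in\mathcal R_{L+1}$ for every stencil matrix $T$.

Let $\beta\in\mathbb R^\Lambda$. We say that a Gaussian process $w$ is *carried by $\beta$ at depth $L$* if there are numbers $M_j\to\infty$ and Gaussian processes $(e_j,w_j)\to(e,w)$, with $e$ independent of $w$, such that

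$$z_j=M_je_j\beta+w_j\in\mathcal R_L.\tag{9}$$

By a diagonal argument, the set of such $w$ is closed. Every element of $\mathcal R_L$ is carried by $\mathbf 1$ at depth $L$.

**Part 1: one linear step.** We show that if $w$ is carried by $\beta>0$ at depth $L$, then $Tw$ is carried by $T\beta$ at depth $L+1$, for every stencil matrix $T$.

Let $\chi(s)=\alpha_+$ for $s>0$ and $\chi(s)=\alpha_-$ for $s\le0$. By (5), $\phi(\tau s)/\tau\to\chi(s)s$ locally uniformly as $\tau\downarrow0$, with the bound $\operatorname{Lip}(\phi)|s|$. Applying the stencil matrix $T/\tau$ to $\phi(\tau z_j)$ and letting $\tau\downarrow0$ gives

$$\mathsf G\big(T(\chi(z_j)z_j)\big)\in\mathcal R_{L+1},$$

where the product is entrywise.

Write $\chi(z_j)z_j=\chi(e_j)z_j+\rho_j$. If $\chi(z_j[q])\ne\chi(e_j)$, then both $|z_j[q]|$ and $M_j\beta[q]|e_j|$ are at most $|w_j[q]|$. Hence

$$|\rho_j[q]|\le|\alpha_+-\alpha_-|\,|w_j[q]|\,\mathbf 1_{\{M_j\beta[q]|e_j|\le|w_j[q]|\}},$$

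and $\|\rho_j\|_{\mathcal D}\to0$.

Let $\alpha^2=(\alpha_+^2+\alpha_-^2)/2>0$. The law of $(e_j,w_j)$ is symmetric, so multiplying this pair by $\chi(e_j)/\alpha$ does not change its kernel. Thus

$$(e_j',w_j')=\alpha^{-1}\mathsf G\big(\chi(e_j)e_j,\ \chi(e_j)w_j+\rho_j\big)\longrightarrow(e,w).$$

Moreover, $e_j'$ is standard normal and $M_je_j'T\beta+Tw_j'\in\mathcal R_{L+1}$. This proves the claim.

**Part 2: singular linear maps.** Let $A$ be singular with $A\mathbf 1=\mathbf 1$. In a basis starting with $\mathbf 1$, its lower right block is singular, and is therefore a limit of matrices of positive determinant. So $A$ is a limit of matrices covered by Lemma 2.2. By Part 1 and closedness,

$$w\text{ carried by }\mathbf 1\text{ at depth }L\ \Longrightarrow\ Aw\text{ carried by }\mathbf 1\text{ at depth }L+m_*.\tag{10}$$

**Part 3: registers.** The stencil matrix $T_*=\mathrm{Id}-S_{(1,0,\dots,0)}$ is invertible, and $\beta_*=T_*\mathbf 1$ is the indicator of the positions with maximal first coordinate. Let $Q$ be the set of the remaining positions. Since all $F_d^{(0)}\ge3$,

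$$|Q|=(F_1^{(0)}+1)\prod_{d\ge2}(F_d^{(0)}+2)\ge F+11.$$

Choose distinct positions $r_1,\dots,r_{F+10}\in Q$ that include all positions of the image inside the frame, with $r_1=(1,\dots,1)$.

The vectors $\mathbf 1,\beta_*,\delta_{r_1},\dots,\delta_{r_{F+10}}$ are linearly independent and do not span $\mathbb R^\Lambda$. In (10) we may therefore prescribe $A\beta_*$ and the $A\delta_{r_i}$ freely. We take $A$ to be zero on a fixed complement of these vectors, and on those among $\beta_*,\delta_{r_i}$ whose image is not specified.

For a process $y$ with $n\le F+10$ components, put $\iota y=\sum_{i\le n}y_i\delta_{r_i}$. Call $y$ *available at depth $L$* if $\iota y$ is carried by $\mathbf 1$ at depth $L$. In that case, apply (10) with $A\delta_{r_i}=T_*^{-1}\delta_{r_i}$, and then Part 1 with $T_*$. We obtain

$$z_j=M_je_j\beta_*+w_j\in\mathcal R_{L+m_*+1},\qquad(e_j,w_j)\to(e,\iota y).\tag{11}$$

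The large term now vanishes on $Q$.

**Part 4: the instructions.** Let $y$ be available at depth $L$.

*Linear maps.* Choose $A$ with $A\iota=\iota B$. By (10), $By$ is available at depth $L+m_*$.

*A new variable.* Each $z_j$ in (11) is itself carried by $\mathbf 1$ at depth $L+m_*+1$. Apply (10) to it with $A_j\delta_{r_i}=\delta_{r_i}$ for $i\le n$ and $A_j\beta_*=\delta_{r_{n+1}}/M_j$. The matrices $A_j$ converge, and

$$A_jz_j=e_j\delta_{r_{n+1}}+A_jw_j\to\iota(y,e).$$

Thus $(y,e)$ is available at depth $L+2m_*+1$.

*The activation.* Write $\phi(z_j)=\phi(M_je_j)\beta_*+w_j'$. On $Q$ we have $w_j'=\phi(w_j)$. Outside $Q$ we have $|w_j'|\le\operatorname{Lip}(\phi)|w_j|$, which tends to zero in $\|\cdot\|_{\mathcal D}$. Since $\phi(0)=0$, it follows that $\mathsf G(w_j')\to\iota\,\mathsf G(\phi(y))$.

Now $\mathsf G(\phi(z_j))\in\mathcal R_{L+m_*+2}$. Apply (10) to it with $A\beta_*=0$ and $A\delta_{r_i}=\delta_{r_i}$. The result is $A\,\mathsf G(w_j')$, so $\mathsf G(\phi(y))$ is available at depth $L+2m_*+2$.

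**Conclusion.** In the first layer, take no bias, and let only the central weight be nonzero, with $\Sigma^{(0)}$ equal to $C^{(0)}$ in that entry. Then $G^{(1)}$ equals $x$ on the image and zero on the frame. By (10), $x$ is available at depth $m_*+1$.

Each instruction costs at most $2m_*+2$ layers. For the final process $y$, (11) uses $m_*+1$ further layers and gives $z_j[r_1]\to y_1$. The total depth is at most $(2m_*+2)(t+1)$. □

## Conclusion

We determined which Gaussian processes are limits of CNNs with patch-wise correlated weights. The answer is the same for every non-affine Lipschitz activation, and three layers attain it. On separated sets of images it includes every centred Gaussian process with a continuous kernel. For the common activations, this remains true with $3\times3$ filters and feature maps of fixed size.

The following limitations suggest further work.

1. On infinite sets of images, we give no rate for the filter size in Theorem 2.1 or the depth in Theorem 2.2. The constructions also use widely separated scales, so the constant $c$ in Corollary 2.2 may be very large.
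2. Lemma 2.2 relies on zero padding and on diagonal shifts. Circular padding and the case $D=1$ are not covered by Theorem 2.2.
3. We do not know whether plain networks reach all of $\mathcal K(\mathcal D)$ when $\mathcal D$ is not separated.
4. Theorem 2.3 is proved only for ReLU and greyscale images, and the dependence of $m_*$ on the image size is not determined.
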